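# EKELAND'S VARIATIONAL PRINCIPLE WITH ALL POSITIVE DIRECTIONS, COTYPE, AND ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an infinite-dimensional Banach space and $Y$ a Banach lattice. We determine exactly when Ekeland's principle, with perturbations in all positive unit directions and with uniform constants, holds for Lipschitz convex functions from $X$ to $Y$. The same condition decides whether the descent property of Liu and Ng gives uniform error bounds for Lipschitz convex systems with residuals in $Y$. For infinite-dimensional $Y=L_q$, $1<q<\infty$, the condition is that $X^*$ has cotype less than $q/(q-1)$. The local, nonuniform versions for this $Y$ hold exactly when every operator from $X$ to $\ell_q$ is compact, and they then extend to smooth functions and to differences of continuous convex functions.

**Key words.** Ekeland's variational principle, Banach lattice, cotype, error bound

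**AMS subject classifications.** 58E30, 46B42, 46B07, 90C31

## 1. Introduction

Given a lower semicontinuous function $f$ that is bounded below on a complete metric space, a rate $\gamma>0$ and a point $x_0$ of finite value, Ekeland's principle [4] produces a point $\bar x$ with $\gamma d(x_0,\bar x)\le f(x_0)-f(\bar x)$ from which $f$ cannot be decreased at the rate $\gamma$. Suppose now that $f$ maps a closed subset $M$ of a Banach space $X$ into a Banach lattice $Y$. If "decrease" refers to the order and "rate" to the norm, the corresponding statement asks for $\bar x\in M$ such that

$$f(\bar x)\le f(x_0),\qquad \|x_0-\bar x\|\le K\|f(x_0)-f(\bar x)\|, \tag{1.1}$$

and

$$x\in M\setminus\{\bar x\},\ f(x)\le f(\bar x)\ \Longrightarrow\ \|f(\bar x)-f(x)\|<\gamma\|\bar x-x\|. \tag{1.2}$$

Let $C$ be the positive cone of $Y$ and let $\Sigma:=\{y\in C:\|y\|=1\}$. Then (1.2) says that $f(\bar x)\notin f(x)+\gamma\|\bar x-x\|H+C$ for $x\ne\bar x$, with $H=\Sigma$. In the early vector principles $H$ is a single vector. Larger perturbations were introduced in [2, 5] and by Liu and Ng [12], and were developed further in [9, 18, 19, 21]. The sets $H$ used there are convex, at least after adding $C$, and are kept away from the origin. Such a set can contain $\Sigma$ only if $C$ has a bounded base, which excludes every infinite-dimensional $L_q$ with $q>1$.

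The choice $H=\Sigma$ is the one needed for the inequality system

$$x\in M,\qquad f(x)\le 0. \tag{1.3}$$

Let $S$ be its solution set. Following Hoffman [7], one seeks an error bound

$$d(x,S)\le\tau\|f(x)_+\|,\qquad \forall x\in M. \tag{1.4}$$

Liu and Ng [12, Theorem 4.1] derive (1.4) from a descent property: every infeasible point admits a step that worsens no violation and changes the vector of violations at the rate $\gamma$. They work in $\mathbb R^n$ with the $\ell_1$-norm, for which $\Sigma$ is convex. For the $\ell_q$-norm their theorem gives $\tau=n^{1-1/q}/\gamma$, and this estimate is lost as the number $n$ of inequalities grows.

We show that, for convex $f$, the geometry of $X$ can take the place of a bounded base in $Y$, and we find exactly when it does.

- Let $\dim X=\infty$. Then (1.1)–(1.2) holds for Lipschitz convex functions with $C$-bounded values, with $K$ depending only on $\gamma$ and the Lipschitz constant, if and only if it holds for linear ones. This happens precisely when $C$ has a bounded base, or when the operator norm needed to map $m$ points of the unit ball of $X$ to $m$ disjoint vectors of $\Sigma$ tends to infinity with $m$ (Theorem 3.5). The same alternative governs (1.4) (Theorem 4.1).
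- For infinite-dimensional $Y=L_q$, $1<q<\infty$, the condition is that $X^*$ has cotype less than $q/(q-1)$ (Theorem 3.6). For a $\Lambda$-Lipschitz convex system on a Hilbert space, $1<q<2$ and $\gamma\le\Lambda$, we obtain
$$\tau=\frac4\gamma\Big(\frac{12\Lambda}{\gamma}\Big)^{2(q-1)/(2-q)},$$
whatever the numbers of variables and inequalities. The exponent is optimal, and for $q=2$ there is no such bound even for linear systems (Example 4.1).
- For a single function near a single point the threshold is different. For $Y=L_q$ as above, it is the compactness of all operators from $X$ to $\ell_q$. This result covers smooth functions and differences of continuous convex functions (Theorems 3.7 and 4.4).

As in the application in [12, Section 4], our functions are single-valued. The set $M$ need not be convex.

## 2. Notations and Preliminary Results

All spaces are real and nonzero. The letters $X,Z$ denote Banach spaces, and $Y$ is a Banach lattice with $C$ and $\Sigma$ as above. We write $B_X$ for the closed unit ball, $B(a,r)$ for a closed ball, $co$ for the convex hull, and $q'=q/(q-1)$. Operators are linear and bounded. A subset of $Y$ is *$C$-bounded* if it lies in the sum of $C$ and a bounded set. Convexity of a $Y$-valued function refers to the order of $Y$. Continuous convex functions on open convex sets are locally Lipschitz, as one sees by composing them with positive functionals of norm one.

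A space has *cotype* $s\in[2,\infty)$ with constant $c$ if
$$\Big(\sum\|z_i\|^s\Big)^{1/s}\le c\Big(\mathbb E\Big\|\sum\varepsilon_iz_i\Big\|^2\Big)^{1/2}$$
for all finite families, where the $\varepsilon_i$ are independent random signs. The lattice $Y$ is *$\sigma$-concave* with constant $D$ if
$$\Big(\sum\|y_i\|^\sigma\Big)^{1/\sigma}\le D\Big\|\Big(\sum|y_i|^\sigma\Big)^{1/\sigma}\Big\|.$$
For disjoint $y_i$ the right-hand side is $D\|\sum y_i\|$. We shall use four standard facts.

**(F1)** [1, Section 4.1] The norm of $Y$ is order continuous if and only if every order bounded disjoint sequence is norm null. In that case $Y$ is Dedekind complete, and $\sum P_ky$ converges whenever the $P_k$ are pairwise disjoint band projections. Moreover, for $e\in C$ and $\eta>0$ there is a positive $g\in Y^*$ with $\|z\|\le\eta+\langle g,z\rangle$ for $0\le z\le e$.

**(F2)** [11, II, Theorems 1.f.7 and 1.f.12] Either for every $m$ there are disjoint $y_1,\dots,y_m\in\Sigma$ with $\|\sum y_i\|\le2$, or $Y$ is $\sigma$-concave for some $\sigma<\infty$. In the second case $Y$ is order continuous, by (F1).

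**(F3)** [1, Lemma 4.35] If $\{y_k\}\subset C$ is bounded and $y=\sum2^{-k}y_k$, then the vectors $(y_{k+1}-4^k\sum_{i\le k}y_i-2^{-k}y)_+$ are pairwise disjoint.

**(F4)** [14] If $\dim Z=\infty$ and $s_0\in[2,\infty]$ is the infimum of the cotypes of $Z$, then $Z$ contains a $2$-isomorphic copy of $\ell_{s_0}^m$ for every $m$.

Let $f:M\to Y$. A *$\gamma$-descent step* from $u$ to $x$ is a pair of distinct points of $M$ with $f(x)\le f(u)$ and $\|f(u)-f(x)\|\ge\gamma\|u-x\|$. Put

$$H_\gamma(f,M):=\Big\{\frac{f(u)-f(x)}{\|u-x\|}:\ \text{there is a $\gamma$-descent step from $u$ to $x$}\Big\}.$$

We say that $(f,M)$ has *property $E(\gamma,K)$* if for every $x_0\in M$ some $\bar x\in M$ satisfies (1.1) and (1.2).

**Lemma 2.1.** *Let $M\subset X$ be closed, and let $f:M\to Y$ be continuous with $C$-bounded range. If every element of $co\,H_\gamma(f,M)$ has norm at least $\delta>0$, then $(f,M)$ has property $E(\gamma,1/\delta)$.*

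*Proof.* If $H_\gamma(f,M)$ is empty, take $\bar x=x_0$. Otherwise separation gives $g\in Y^*$ of norm one with $g\ge\delta$ on $H_\gamma(f,M)$. Replacing $g$ by $|g|$, we may assume that $g\ge0$. Apply the scalar principle with rate $\delta$ to $g\circ f$ on the closed set $M_0:=\{x\in M:f(x)\le f(x_0)\}$. We obtain $\bar x\in M_0$ such that $\delta\|x_0-\bar x\|\le\langle g,f(x_0)-f(\bar x)\rangle$ and
$$\langle g,f(\bar x)-f(x)\rangle<\delta\|\bar x-x\|,\qquad\forall x\in M_0\setminus\{\bar x\}.$$
The first inequality gives (1.1). A $\gamma$-descent step from $\bar x$ would end in $M_0$ and contradict the second. □

**Example 2.1.** Suppose that $d(0,co\,\Sigma)=0$, and let $\sum\lambda_iy_i$ be a convex combination of vectors of $\Sigma$ with norm less than $\delta$. Divide $M=[0,1]$ into intervals of lengths $\lambda_i$. Let $f$ be continuous, with $f(0)=0$ and derivative $y_i$ on the $i$th interval. Then $f$ is $1$-Lipschitz, and every nonzero point admits a $1$-descent step. Taking $x_0=1$, we see that $E(1,K)$ forces $K>1/\delta$. So for such $Y$ there is no uniform principle for general Lipschitz functions, even on the line.

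Convexity will enter through the next lemma. Let $Y$ be Dedekind complete, and let $f:B(a,R)\subset Z\to Y$ be convex and $\Lambda$-Lipschitz. At each interior point $u$ there is a *subgradient*, that is, a linear map $T$ with
$$T(x-u)\le f(x)-f(u),\qquad\forall x\in B(a,R).$$
It is obtained by applying the Hahn–Banach–Kantorovich theorem to the directional derivative [22]. For small $h$ we have $|Th|\le|f(u+h)-f(u)|+|f(u-h)-f(u)|$, so $\|T\|\le2\Lambda$.

**Lemma 2.2.** *Let $Y$ be order continuous and let $f$ be as above. Let $\{u_k\}$ be a finite or infinite sequence with $\sum\|u_k-a\|\le R/3$. If $T_k$ is a subgradient at $u_k$ and the $P_k$ are pairwise disjoint band projections, then $Th:=\sum P_kT_kh$ defines an operator with $\|T\|\le3\Lambda$.*

*Proof.* The vectors $b_k:=f(a)-f(u_k)-T_k(a-u_k)$ are positive and satisfy $\|b_k\|\le3\Lambda\|u_k-a\|$. Hence $b:=\sum b_k$ has norm at most $\Lambda R$. For $\|h\|\le R$,
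$$T_kh=T_k(a+h-u_k)-T_k(a-u_k)\le f(a+h)-f(a)+b_k.$$
The same holds for $-h$. Therefore, for all $k$,
$$|T_kh|\le y_h:=|f(a+h)-f(a)|+|f(a-h)-f(a)|+b.$$
By (F1) the series $\sum P_kT_kh$ converges and $|Th|\le y_h$. Thus $\|Th\|\le3\Lambda R$. □

## 3. Perturbation Sets Generated by Convex Functions

In view of Lemma 2.1, we ask when the directions that a function actually uses have a convex hull bounded away from zero.

**Definition 3.1.** For $m\in\mathbb N$, with $\inf\emptyset=\infty$, let
$$\nu_m(X,Y):=\inf\{\|T\|:\ T:X\to Y,\ T(B_X)\text{ contains $m$ pairwise disjoint vectors of }\Sigma\}.$$

The numbers $\nu_m=\nu_m(X,Y)$ are nondecreasing. We consider the following assumptions.

**(A1)** $d(0,co\,\Sigma)>0$; equivalently, $C$ has a bounded base.

**(A2)** $\nu_m(X,Y)\to\infty$.

**(A3)** Every operator $T:X\to Y$ is L-weakly compact [15]. That is, $\|z_k\|\to0$ whenever the $z_k$ are pairwise disjoint and $0\le z_k\le|Tv_k|$ with $v_k\in B_X$.

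**Lemma 3.2.** *Let $Y$ be $\sigma$-concave, $0<\gamma\le1$ and $k\in\mathbb N$. There is $\delta>0$ with the following property. If $H\subset\{y\in C:\gamma\le\|y\|\le1\}$ and $d(0,co\,H)<\delta$, then there are $h_1,\dots,h_k\in H$ and pairwise disjoint band projections $Q_1,\dots,Q_k$ with $\|Q_ih_i\|\ge\gamma/4$.*

*Proof.* Choose $N$ with $k^2DN^{-1/\sigma}\le\gamma/4$, and put $\delta:=\gamma/(2N)$. Let $\bar y=\sum\lambda_jy_j$ be a convex combination of elements of $H$, with all $\lambda_j>0$ and $\|\bar y\|<\delta$. Let $P_j$ be the projection onto the band generated by $(y_j-N\bar y)_+$. Then
$$\|P_jy_j\|\ge\|(y_j-N\bar y)_+\|\ge\gamma/2.$$

Suppose that $J\neq\emptyset$ and $P:=\prod_{j\in J}P_j\ne0$. The range of $P$ lies in the band generated by $\bar y$, so $P\bar y\ne0$. Since $Py_j\ge NP\bar y$ for $j\in J$, we get $P\bar y\ge N(\sum_{j\in J}\lambda_j)P\bar y$. Hence $\sum_{j\in J}\lambda_j\le1/N$.

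Splitting $y\in Y$ along the atoms of the finite Boolean algebra generated by the $P_j$, we deduce that $(\sum\lambda_j|P_jy|^\sigma)^{1/\sigma}\le N^{-1/\sigma}|y|$. Jensen's inequality and $\sigma$-concavity give
$$\sum_j\lambda_j\|P_jy\|\le DN^{-1/\sigma}\|y\|. \tag{3.1}$$

Draw indices $j_1,\dots,j_k$ independently with law $(\lambda_j)$. By (3.1), the expectation of $\sum_{i\ne l}\|P_{j_l}y_{j_i}\|$ is at most $\gamma/4$. Fix an outcome for which the sum is at most $\gamma/4$, and set
$$h_i:=y_{j_i},\qquad Q_i:=P_{j_i}\prod_{l\ne i}(I-P_{j_l}).$$
The $Q_i$ are pairwise disjoint, and $0\le P_{j_i}-Q_i\le\sum_{l\ne i}P_{j_l}$. Thus $\|Q_ih_i\|\ge\gamma/2-\gamma/4$. □

**Lemma 3.3.** *Let $Y$ be $\sigma$-concave, $0<\gamma\le1$ and $m\ge2$. There is $k\in\mathbb N$ with the following property. Suppose that $T:X\to Y$ has norm at most $3$, that $v_1,\dots,v_k\in B_X$, and that $Q_1,\dots,Q_k$ are pairwise disjoint band projections. If each $z_i:=Q_iTv_i$ is positive with $\|z_i\|\ge\gamma/4$, then $\nu_m\le24/\gamma$.*

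*Proof.* Choose $k\ge m$ with $3Dm^2k^{-1/\sigma}\le\gamma/8$. By $\sigma$-concavity and Hölder's inequality, $\sum_l\|Q_lTv_i\|\le3Dk^{1-1/\sigma}$ for each $i$. A random $m$-element subset of $\{1,\dots,k\}$ contains two given distinct indices with probability at most $m^2/k^2$. So some such subset $J$ satisfies
$$\sum_{i,l\in J,\ i\ne l}\|Q_lTv_i\|\le\gamma/8.$$

Put $T_J:=(\sum_{l\in J}Q_l)T$. Then $\|T_J\|\le3$, and $T_Jv_i=z_i+e_i$ for $i\in J$, where $\sum_{i\in J}\|e_i\|\le\gamma/8$. Since the $z_i$ are disjoint,
$$3\Big\|\sum_{i\in J}c_iv_i\Big\|\ge\Big\|\sum_{i\in J}c_i(z_i+e_i)\Big\|\ge\frac\gamma8\max_{i\in J}|c_i|.$$
By the Hahn–Banach theorem, the $v_i$, $i\in J$, have biorthogonal functionals $x_i^*\in X^*$ of norm at most $24/\gamma$. The operator $T'x:=T_Jx-\sum_{i\in J}\langle x_i^*,x\rangle e_i$ has norm at most $6$ and maps $v_i$ to $z_i$. The image of $B_X$ under $(4/\gamma)T'$ therefore contains the $m$ vectors $z_i/\|z_i\|$. □

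The next proposition provides the obstruction.

**Proposition 3.4.** *Let $\dim X=\infty$, and suppose that (A1) and (A2) both fail. There is $\gamma_0>0$ such that for every $\varepsilon>0$ one can find an operator $A:X\to Y$ with $\|A\|\le1$, a polytope $M\ni0$ and a point $x_0\in M$ satisfying:*

*(i) $Au\in C\setminus\{0\}$ for every $u\in M\setminus\{0\}$, and every such $u$ admits a $\gamma_0$-descent step in $M$;*

*(ii) $\|x_0\|\ge1$ and $\|Ax_0\|<\varepsilon$.*

*Proof.* We first find $L$ such that, for every $\delta>0$, there are an operator $T$ and points $v_1,\dots,v_m\in B_X$ with
$$\|T\|\le L,\qquad Tv_i\in\Sigma,\qquad d(0,co\{Tv_1,\dots,Tv_m\})<\delta. \tag{3.2}$$
Take $L_0>\sup_m\nu_m$. For each $m$ choose $T_m$ of norm at most $L_0$ and $v_1,\dots,v_m\in B_X$ such that the $y_i:=T_mv_i$ are disjoint elements of $\Sigma$. Put $\delta_m:=d(0,co\{y_i\})$. If $\delta_0:=\inf_m\delta_m$ is zero, then $L=L_0$ will do.

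Suppose that $\delta_0>0$. As (A1) fails, there are $m$ and $y_1',\dots,y_m'\in\Sigma$ with $d(0,co\{y_i'\})<\delta$. For this $m$, choose a positive $g\in Y^*$ of norm one with $\langle g,y_i\rangle\ge\delta_0$ for all $i$. The formula
$$\langle g_i,y\rangle:=\sup_n\langle g,y\wedge ny_i\rangle,\qquad y\in C,$$
defines positive linear functionals. By disjointness, $\sum g_i\le g$ and $\langle g_i,y_j\rangle=0$ for $j\ne i$, while $\langle g_i,y_i\rangle=\langle g,y_i\rangle$. Hence
$$Tx:=\sum_i\frac{\langle g_i,T_mx\rangle}{\langle g,y_i\rangle}\,y_i'$$
maps $v_i$ to $y_i'$, and (3.2) holds with $L=L_0/\delta_0$.

Now take $T$ and $v_i$ as in (3.2), with $\delta=3L\varepsilon$. Choose $w^*\in X^*$ of norm one vanishing on all the $v_i$, and $w\in X$ with $\langle w^*,w\rangle=1$ and $\|w\|\le2$. Set
$$Ax:=\frac1{3L}T(x-\langle w^*,x\rangle w),\qquad d_i:=v_i+w,\qquad M:=co\{0,d_1,\dots,d_m\}.$$
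Then $\|A\|\le1$, $1\le\|d_i\|\le3$ and $Ad_i=Tv_i/(3L)$. Every $u\in M\setminus\{0\}$ is of the form $\sum t_jd_j$ with $t_j\ge0$, $\sum t_j\le1$ and some $t_i>0$. The step from $u$ to $u-t_id_i$ proves (i) with $\gamma_0=1/(9L)$.

Finally, let $x_0=\sum\lambda_id_i$, where the convex coefficients $\lambda_i$ satisfy $\|\sum\lambda_iTv_i\|<\delta$. Since $\langle w^*,x_0\rangle=1$, we obtain (ii). □

We come to the main result.

**Theorem 3.5.** *Let $X$ be an infinite-dimensional Banach space and $Y$ a Banach lattice. The following are equivalent.*

*(i) For every $\gamma>0$ there is $K$ such that $(f,M)$ has property $E(\gamma,K)$ whenever $f:X\to Y$ is convex and $1$-Lipschitz, $M$ is closed, and $f(M)$ is $C$-bounded.*

*(ii) Statement (i) holds for linear $f$ and polytopes $M$.*

*(iii) Either (A1) or (A2) holds.*

*In that case one can choose $K$ and $\kappa\in(0,1)$, depending only on $X$, $Y$ and $\gamma$, so that $E(\gamma,K)$ also holds whenever $f$ is convex and $1$-Lipschitz on $B(a,R)$ and $M\subset B(a,\kappa R)$ is closed.*

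*Proof.* Clearly (i) implies (ii). If (iii) fails, take $A,M,x_0$ from Proposition 3.4. Only $\bar x=0$ can satisfy (1.2) with $\gamma=\gamma_0$, and then (1.1) forces $K>1/\varepsilon$. So (ii) fails.

Assume (iii). We may suppose that $\gamma\le1$, since otherwise there are no descent steps. Under (A1), every element of $co\,H_\gamma(f,M)$ has norm at least $\gamma\,d(0,co\,\Sigma)$, and Lemma 2.1 applies.

Assume (A2). Suppose that $y_1,\dots,y_m\in\Sigma$ are disjoint with $\|\sum y_i\|\le2$. By Auerbach's lemma and the Hahn–Banach theorem, $X$ has a biorthogonal system $(v_i,x_i^*)_{i\le m}$ with all norms equal to one. The operator $x\mapsto\sum\langle x_i^*,x\rangle y_i$ then shows that $\nu_m\le2$. This is impossible for large $m$. By (F2), $Y$ is $\sigma$-concave for some $\sigma<\infty$ and is order continuous.

Choose $m\ge2$ with $\nu_m>24/\gamma$. Take $k$ from Lemma 3.3, then $\delta$ from Lemma 3.2, and put $\kappa:=1/(3k)$. Let $f$ be convex and $1$-Lipschitz on $B(a,R)$. We claim that
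$$\|y\|\ge\delta,\qquad\forall y\in co\,H_\gamma(f,B(a,\kappa R)). \tag{3.3}$$
If not, Lemma 3.2 gives pairwise disjoint band projections $Q_1,\dots,Q_k$ and points $u_i\ne x_i$ of $B(a,\kappa R)$ such that
$$h_i:=\frac{f(u_i)-f(x_i)}{\|u_i-x_i\|}\ge0,\qquad\|Q_ih_i\|\ge\gamma/4.$$
Let $T_i$ be a subgradient at $u_i$, and put $v_i:=(u_i-x_i)/\|u_i-x_i\|$. Then $h_i\le T_iv_i$. By Lemma 2.2 the operator $T:=\sum Q_iT_i$ has norm at most $3$, and
$$Q_iTv_i=Q_iT_iv_i\ge Q_ih_i\ge0.$$
Lemma 3.3 now yields $\nu_m\le24/\gamma$, a contradiction. This proves (3.3).

The last assertion of the theorem follows from Lemma 2.1, with $K=1/\delta$. If $f$ is convex and $1$-Lipschitz on all of $X$, let $R\to\infty$ in (3.3) and apply Lemma 2.1 again to obtain (i). □

For Lebesgue spaces both the condition and the constant can be made explicit.

**Theorem 3.6.** *Let $1<q<\infty$ and $Y=L_q(\mu)$.*

*(a) Suppose that $X^*$ has cotype $s<q'$ with constant $c$. Put $p:=s'$ and $\theta:=p(q-1)/(p-q)$. Let $f:X\to Y$ be convex and $\Lambda$-Lipschitz, let $M$ be closed with $f(M)$ $C$-bounded, and let $0<\gamma\le\Lambda$. Then $(f,M)$ has property $E(\gamma,K)$ with*
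$$K=\frac4\gamma\Big(\frac{12c\Lambda}{\gamma}\Big)^{\theta}. \tag{3.4}$$

*(b) If $X$ and $Y$ are infinite-dimensional, the statements of Theorem 3.5 hold if and only if $X^*$ has cotype $s$ for some $s<q'$.*

*Proof.* (a) By scaling we may take $\Lambda=1$. Write $H:=H_\gamma(f,X)$. We first show that
$$\|h_1\vee\dots\vee h_m\|\le3c\,m^{1/p},\qquad\forall h_1,\dots,h_m\in H. \tag{3.5}$$
As in the preceding proof, $h_i\le T_iv_i$ for subgradients $T_i$ and unit vectors $v_i$. Choose disjoint measurable sets $E_i$ with $\bigvee h_i=\sum1_{E_i}h_i$. By Lemma 2.2, with $R$ large, $T:=\sum1_{E_i}T_i$ has norm at most $3$. Let $g\ge0$ be a norming functional for $\bigvee h_i$, and put $g_i:=1_{E_i}g$. Since $\|\sum\varepsilon_ig_i\|\le1$ for all signs,
$$\Big\|\bigvee h_i\Big\|=\sum\langle g_i,h_i\rangle\le\sum\|T^*g_i\|\le m^{1/p}\Big(\sum\|T^*g_i\|^s\Big)^{1/s}\le3c\,m^{1/p}.$$

Next, let $\xi_1,\dots,\xi_m$ be independent copies of a bounded random variable $\xi\ge0$, and put $t:=2m\,\mathbb E\xi$. Then
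$$m\,\mathbb E\xi^q\le2\,\mathbb E\max_i\xi_i^q+\tfrac12t^q. \tag{3.6}$$
Indeed, $\mathbb P(\xi>t)\le1/(2m)$. The events on which exactly one $\xi_i$ exceeds $t$ therefore give $\mathbb E\max_i\xi_i^q\ge\frac m2\,\mathbb E[\xi^q;\xi>t]$. On the other hand, $m\,\mathbb E[\xi^q;\xi\le t]\le t^{q-1}m\,\mathbb E\xi=t^q/2$.

Let $\bar y=\sum\lambda_jy_j$ be a convex combination of elements of $H$. Draw $h_1,\dots,h_m$ independently from the $y_j$ with law $(\lambda_j)$. Apply (3.6) at each point of the measure space and integrate. By (3.5),
$$m\gamma^q\le2(3c)^qm^{q/p}+\tfrac12(2m)^q\|\bar y\|^q.$$
Take $m:=\lceil(12c/\gamma)^{pq/(p-q)}\rceil$. The first term on the right is then at most $m\gamma^q/2$, so
$$\|\bar y\|\ge\frac\gamma2\,m^{1/q-1}\ge\frac\gamma4\Big(\frac{\gamma}{12c}\Big)^\theta.$$
Lemma 2.1 completes the proof of (a).

(b) Sufficiency follows from (a). Conversely, suppose that the infimum $s_0$ of the cotypes of $X^*$ is at least $q'$. By (F4), for every $m$ there are $x_1^*,\dots,x_m^*\in X^*$ such that, for all $t\in\mathbb R^m$,
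$$\|t\|_{s_0}\le\Big\|\sum t_ix_i^*\Big\|\le2\|t\|_{s_0}\le2\|t\|_{q'}. \tag{3.7}$$
Each $x_i^*$ is at distance at least one from the span of the others. Hence there are biorthogonal vectors $v_i\in X$ with $\|v_i\|\le2$. For disjoint $y_1,\dots,y_m\in\Sigma$, the operator $x\mapsto\sum\langle x_i^*,x\rangle y_i$ has norm at most $2$ by (3.7). Thus $\nu_m\le4$, and (A2) fails. So does (A1), because $\|m^{-1}\sum y_i\|=m^{1/q-1}$. □

We now let the constants depend on the function and the point. Call $f$ *d.c.-composite at $a$* if $f=(\Phi_1-\Phi_2)\circ h$ near $a$, where $h$ takes values in a Banach space $Z$ and is strictly Fréchet differentiable at $a$, and $\Phi_1,\Phi_2$ are continuous convex $Y$-valued functions near $h(a)$. This class contains all $C^1$ functions and all differences of continuous convex functions. It is closed under $f\mapsto f_+$, since $(\Phi_1-\Phi_2)_+=\Phi_1\vee\Phi_2-\Phi_2$.

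**Theorem 3.7.** *Assume (A3), and let $f$ be d.c.-composite at $a$.*

*(a) For every $\eta>0$ there are $r>0$ and a positive $g\in Y^*$ such that*
$$\|f(u)-f(x)\|\le\eta\|u-x\|+\langle g,|f(u)-f(x)|\rangle,\qquad\forall u,x\in B(a,r). \tag{3.8}$$

*(b) For every $\gamma>0$ there are $r,K>0$ such that $(f,M)$ has property $E(\gamma,K)$ for all closed $M\subset B(a,r)$.*

*Proof.* Applying (A3) to operators of rank one shows that $Y$ is order continuous. Suppose first that $f=\Phi\circ h$, with $\Phi$ convex and Lipschitz on $B(h(a),R)$. For small $r$ the set
$$D_r:=\Big\{\frac{(f(u)-f(x))_+}{\|u-x\|}:\ u,x\in B(a,r),\ u\ne x\Big\}$$
is bounded. We claim that for every $\eta>0$ there are $r>0$ and $e\in C$ with
$$\|(y-e)_+\|\le\eta,\qquad\forall y\in D_r. \tag{3.9}$$

Suppose that this fails for some $\eta$. Choose $r_k\downarrow0$ such that $D_{r_1}$ is bounded and $\|h(u)-h(a)\|\le2^{-k}R/3$ on $B(a,r_k)$. Inductively select $y_k\in D_{r_k}$, coming from pairs $u_k,x_k$, such that
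$$\Big\|\Big(y_{k+1}-4^k\sum_{i\le k}y_i\Big)_+\Big\|>\eta.$$
By (F3) there are pairwise disjoint $z_k$ with $0\le z_k\le y_k$ and $\liminf\|z_k\|\ge\eta$. Let $P_k$ be the projection onto the band generated by $z_k$, and let $T_k$ be a subgradient of $\Phi$ at $h(u_k)$. Lemma 2.2 gives an operator $T=\sum P_kT_k$ from $Z$ to $Y$. Put
$$v_k:=\frac{u_k-x_k}{\|u_k-x_k\|},\qquad w_k:=\frac{h(u_k)-h(x_k)}{\|u_k-x_k\|}.$$
Then $y_k\le|T_kw_k|$, and so $z_k\le|P_kT_kw_k|\le|Tw_k|$. Strict differentiability gives $\|w_k-h'(a)v_k\|\to0$. Hence the disjoint vectors $z_k\wedge|Th'(a)v_k|$ do not tend to zero. This contradicts (A3) for the operator $Th'(a)$ and proves (3.9).

In the general case put $y:=|f(u)-f(x)|/\|u-x\|$. This vector is dominated by a sum of four elements of the sets $D_r$ belonging to $\Phi_1\circ h$ and $\Phi_2\circ h$. By (3.9) there are $r$ and $e$ such that $\|(y-e)_+\|\le\eta/2$ for all distinct $u,x\in B(a,r)$. By (F1) there is $g\ge0$ with $\|y\wedge e\|\le\eta/2+\langle g,y\rangle$ for all these $y$. Adding the two estimates proves (a).

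For (b), take $\eta=\gamma/2$, with $r$ so small that $f$ is Lipschitz on $B(a,r)$. Then $g\ge\gamma/2$ on $H_\gamma(f,B(a,r))$, and Lemma 2.1 applies. □

**Remark 3.1.**

(a) Lemma 2.1 is the usual scalarization behind principles with a convex perturbation set; compare [12, Theorem 3.5] and [2, 18, 21]. The case (A1) of Theorem 3.5 belongs to that theory. There the set $H$ is part of the data. Under (A2) or (A3) we prove that the function itself generates an admissible $H$ containing all its directions of steep descent.

(b) Several ingredients come from Banach space theory. Lemma 3.2 is a disjointness argument in the manner of Kadec and Pełczyński [8]. For linear maps into $L_q$, the passage from estimates such as (3.5) to a weight is the subject of the factorization theorems of Maurey [13] and Pisier [17]. Inequality (3.6) is an elementary relative of Rosenthal's inequality [20]. Combining subgradients by band projections is standard at a single point [10]; Lemma 2.2 does so at different points.

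## 4. Error Bounds of Systems

Consider the system (1.3), where $f:X\to Y$ and $M$ is nonempty and closed. We say that $u\in M\setminus S$ has the *$\gamma$-descent property* if there is $\hat u\in M\setminus\{u\}$ with
$$f(\hat u)_+\le f(u)_+,\qquad\gamma\|u-\hat u\|\le\|f(u)_+-f(\hat u)_+\|. \tag{4.1}$$
For $Y=\ell_1^n$ and $M=X$ this is the property introduced in [12]. Criteria based on a scalar merit function [3, 6, 16], when applied to $\|f_+\|$, have the smaller quantity $\|f(u)_+\|-\|f(\hat u)_+\|$ on the right. For $q>1$, a step satisfying (4.1) can reduce the $L_q$-norm of the residual at an arbitrarily small rate.

An error bound $\tau$ implies (4.1) for every $\gamma<1/\tau$, as one sees by taking $\hat u\in S$ almost nearest to $u$. We are concerned with the converse.

**Theorem 4.1.** *Let $\dim X=\infty$. The statements of Theorem 3.5 are equivalent to the following one.*

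*(iv) For every $\gamma>0$ there is $\tau$ such that $S\ne\emptyset$ and (1.4) holds whenever $f$ is convex and $1$-Lipschitz and all points of $M\setminus S$ have the $\gamma$-descent property.*

*For $X$ and $Y$ as in Theorem 3.6(a), in any dimension, the constant (3.4) serves as $\tau$ for convex $\Lambda$-Lipschitz $f$ and $\gamma\le\Lambda$.*

*Proof.* The function $f_+$ is convex, has values in $C$, and inherits the Lipschitz constant of $f$. Suppose that $(f_+,M)$ has property $E(\gamma,K)$, and let $x_0\in M$. The resulting point $\bar x$ lacks the $\gamma$-descent property, so it lies in $S$. Then (1.1) gives $d(x_0,S)\le K\|f(x_0)_+\|$. This proves that (i) implies (iv), and also the last assertion. If (iii) fails, the systems with $f=A$ from Proposition 3.4 have $S=\{0\}$ and contradict (iv). □

In Lebesgue spaces the obstruction already occurs for homogeneous linear systems with $M=X$.

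**Example 4.1.** Let $(v_i,x_i^*)_{i=0}^n$ be a biorthogonal system in $X$, and let $y_1,\dots,y_n\in\Sigma$ be disjoint. Define
$$\alpha_i:=x_i^*-\frac1n\sum_{j=1}^nx_j^*+\frac1nx_0^*,\qquad Ax:=\sum_{i=1}^n\langle\alpha_i,x\rangle y_i. \tag{4.2}$$
For every $r\ge1$, the triangle and Hölder inequalities give
$$\|(\langle\alpha_i,x\rangle)_{i=1}^n\|_r\le3\,\|(\langle x_i^*,x\rangle)_{i=0}^n\|_r. \tag{4.3}$$
Consider the system $Ax\le0$ on $M=X$. We have $A(v_i+v_0)=y_i$ for $1\le i\le n$. If $\langle\alpha_i,u\rangle>0$, the step to $u-\langle\alpha_i,u\rangle(v_i+v_0)$ removes this violation and changes no other coordinate. So every infeasible point has the $\gamma$-descent property with $\gamma=1/(2\max_i\|v_i\|)$. Since $\sum\alpha_i=x_0^*$, we also have $x_0^*\le0$ on $S$. Hence
$$d(v_0,S)\ge\frac1{\|x_0^*\|},\qquad\text{while}\qquad Av_0=\frac1n\sum_{i=1}^ny_i. \tag{4.4}$$

Let $Y$ be an infinite-dimensional $L_q$, $1<q<\infty$. Three cases are of interest.

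(a) Take the unit vectors of $X=\ell_p$, where $q<p\le2$. Then $\gamma=1/2$ and $\|A\|\le\Lambda:=3n^{1/q-1/p}$, while (4.4) forces $\tau\ge n^{1-1/q}=(\Lambda/3)^\theta$. As $X^*$ has cotype $p'$, the exponent in (3.4) cannot be lowered in Theorem 3.6 or in Theorem 4.1.

(b) For $p=q=2$ the same choice gives $\|A\|\le3$, $\gamma=1/2$ and $\tau\ge\sqrt n$.

(c) If $\dim X=\infty$ and $X^*$ has no cotype less than $q'$, use the systems from (3.7). Then $\|A\|\le6$ and one can take $\gamma=1/4$, while $\tau\ge\frac12n^{1-1/q}$.

The system has a *local error bound* at $a\in S$ if the inequality in (1.4) holds, for some $\tau$, at all $x\in M$ near $a$. It has the *local descent property* at $a$ if, for some $\gamma>0$, all points of $M\setminus S$ near $a$ have the $\gamma$-descent property.

**Theorem 4.2.** *Assume (A3), and let $f$ be d.c.-composite at $a\in S$. Then (1.3) has a local error bound at $a$ if and only if it has the local descent property at $a$.*

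*Proof.* Only sufficiency needs proof. Apply Theorem 3.7(b) to $f_+$. Shrink $r$ so that $f$ is continuous on $B(a,r)$ and all points of $(M\setminus S)\cap B(a,r)$ have the $\gamma$-descent property. Let $x_0\in M$ be so close to $a$ that
$$\|x_0-a\|+(K+\gamma^{-1})\|f(x_0)_+\|\le r.$$
Let $\bar x$ be given by property $E(\gamma,K)$ for $(f_+,M\cap B(a,r))$. Then $\|x_0-\bar x\|\le K\|f(x_0)_+\|$. If $\bar x\notin S$, the point $\hat u$ associated with $\bar x$ by (4.1) satisfies $\|\hat u-\bar x\|\le\gamma^{-1}\|f(x_0)_+\|$. It therefore lies in $B(a,r)$, contrary to (1.2). Thus $\bar x\in S$. □

A sequence $\{y_k\}$ has an *upper $\ell_r$-estimate* if $\|\sum c_ky_k\|\le L\|(c_k)\|_r$ for some $L$ and all finitely supported $(c_k)$.

**Lemma 4.3.** *Let $1<r<\infty$. Suppose that there is a noncompact operator from $X$ to $\ell_r$, and that some disjoint sequence in $\Sigma$ has an upper $\ell_r$-estimate. Then there are an operator $A:X\to Y$ and $\gamma>0$ such that the system $Ax\le0$ on $M=X$ has the $\gamma$-descent property at every infeasible point, but has no local error bound at $0$.*

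*Proof.* Let $T:X\to\ell_r$ be noncompact. Its compositions with the tail projections do not tend to zero in norm. Hence there are $\eta>0$ and disjointly supported $g_n\in B_{\ell_{r'}}$ such that $a_n:=T^*g_n$ satisfies $\|a_n\|\ge\eta$. We have $\sum|\langle a_n,x\rangle|^r\le\|Tx\|^r$, so $\{a_n\}$ is weak\* null.

For every finite-dimensional subspace $F\subset X^*$,
$$\liminf_nd(a_n,F)\ge\eta/2. \tag{4.5}$$
To see this, let $b_n\in F$ be nearest to $a_n$. Pass to a subsequence along which $\|a_n-b_n\|$ tends to the lower limit $d$ and $b_n\to b$. Weak\* lower semicontinuity of the norm gives $\|b\|\le d$, and so $\eta\le2d$.

Suppose that a biorthogonal system $(v_j,x_j^*)_{j<k}$ has been chosen. By (4.5), for all large $n$ there is $v_k\in\bigcap_{j<k}\ker x_j^*$ with $\|v_k\|\le3/\eta$ and $\langle a_n,v_k\rangle=1$. Take $n=n_k>n_{k-1}$ so large that
$$x_k^*:=a_n-\sum_{j<k}\langle a_n,v_j\rangle x_j^*$$
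is within $2^{-k}$ of $a_n$. This produces a bounded biorthogonal sequence for which $x\mapsto(\langle x_k^*,x\rangle)_k$ is an operator into $\ell_r$.

Split this sequence into blocks of sizes $n+1$, and split the disjoint sequence in $\Sigma$ into blocks of sizes $n$, for $n=1,2,\dots$. Apply (4.2) in each block and let $A$ be the sum of the resulting operators. It is bounded by (4.3) and the upper estimate. The steps of Example 4.1 give the descent property with $\gamma=\eta/6$. By (4.4), the first vector of the $n$th block is at distance at least $1/\sup_k\|x_k^*\|$ from $S$, and its residual has norm at most $Ln^{1/r-1}$. By homogeneity there is no local error bound at $0$. □

**Theorem 4.4.** *Consider either of the following cases:*

*(I) $X$ is arbitrary, and $Y=L_q(\mu)$ is infinite-dimensional with $1<q<\infty$;*

*(II) $X=\ell_p$ with $1<p<\infty$, and $Y$ is an arbitrary Banach lattice.*

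*Then the following are equivalent.*

*(i) The conclusion of Theorem 3.7(b) holds for every $a$ and every $f$ that is d.c.-composite at $a$.*

*(ii) For every system (1.3) with $f$ d.c.-composite at $a\in S$, the local descent property at $a$ implies a local error bound at $a$.*

*(iii) Statement (ii) holds for bounded linear $f$, with $M=X$ and $a=0$.*

*(iv) In case (I), every operator from $X$ to $\ell_q$ is compact. In case (II), no disjoint sequence in $\Sigma$ has an upper $\ell_p$-estimate.*

*Proof.* The proof of Theorem 4.2 shows that (i) implies (ii), and (iii) is a special case of (ii). Lemma 4.3, with $r=q$ or $r=p$, shows that (iii) implies (iv). By Theorem 3.7 it remains to derive (A3) from (iv). Suppose that $T:X\to Y$ is an operator, that $v_k\in B_X$, and that the $z_k$ are disjoint with $0\le z_k\le|Tv_k|$ and $\|z_k\|\ge\eta>0$.

In case (I), choose $g_k\in L_{q'}(\mu)$ of norm one, supported where $z_k\ne0$, with $\langle g_k,Tv_k\rangle\ge\eta$. By Hölder's inequality, $x\mapsto(\langle g_k,Tx\rangle)_k$ is an operator into $\ell_q$. All its coordinate functionals have norm at least $\eta$, so it is not compact. This contradicts (iv).

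In case (II), $Y$ is order continuous. Otherwise (F1) would give an order bounded disjoint sequence in $\Sigma$, and such a sequence has an upper $\ell_p$-estimate. Let $P_k$ be the projection onto the band generated by $z_k$. After passing to a subsequence, $v_k\to v$ weakly and $w_k:=v_k-v$ has an upper $\ell_p$-estimate, by the gliding hump argument. Since $P_kTv\to0$, the disjoint vectors $y_k:=P_kTw_k$ eventually have norm at least $\eta/2$. For finite sums,
$$\sum_kc_ky_k=\mathbb E\Big[\Big(\sum_j\varepsilon_jP_j\Big)T\Big(\sum_k\varepsilon_kc_kw_k\Big)\Big].$$
As $\|\sum\varepsilon_jP_j\|\le1$, a tail of the sequence $|y_k|/\|y_k\|$ has an upper $\ell_p$-estimate. This again contradicts (iv). □

**Remark 4.1.** The local and uniform thresholds differ. Let $X=\ell_p$ and let $Y$ be an infinite-dimensional $L_q$, with $1<p,q<\infty$. By Pitt's theorem [11, I, Proposition 2.c.3], all operators from $\ell_p$ to $\ell_q$ are compact when $q<p$, while the inclusion is noncompact when $q\ge p$. So the local statements hold exactly for $q<p$. By Theorem 3.6 the uniform statements hold exactly for $q<\min\{p,2\}$. Outside cases (I) and (II) we claim only the sufficiency of (A3) for the local statements.

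Finally, the local error bound improves to one with an $L_1$ residual.

**Corollary 4.5.** *In case (I), suppose that every operator from $X$ to $\ell_q$ is compact. Let $f$ be d.c.-composite at $a\in S$, and let (1.3) have the local descent property at $a$. Then there are $\tau'>0$ and a set $E$ of finite measure such that*
$$d(x,S)\le\tau'\int_Ef(x)_+\,d\mu\qquad\text{for all }x\in M\text{ near }a.$$

*Proof.* We have just seen that (A3) holds. Let $\tau$ be a local error bound from Theorem 4.2, and apply (3.8) to $f_+$ with $\eta=1/(4\tau)$. For $x\in M$ near $a$, choose $x'\in S$ with $\|x-x'\|\le2d(x,S)$. Then $\|x'-a\|\le3\|x-a\|$, so (3.8) gives
$$\|f(x)_+\|\le\tfrac12\|f(x)_+\|+\langle g,f(x)_+\rangle.$$
Choose a simple function $g'\ge0$ with $\|g-g'\|_{q'}\le1/4$. Then $\|f(x)_+\|\le4\langle g',f(x)_+\rangle$, and we may take $E=\{g'>0\}$. □

For $Y=\ell_q$ the set $E$ is finite. The distance to the solution set of the whole countable system is then controlled, near $a$, by a finite sum of violations, which is the form of error bound studied in [12].
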